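\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\OBDD}{\mathtt{OBDD}}
\newcommand{\nOBDD}{\mathtt{nOBDD}}
\newcommand{\DNNF}{\mathtt{DNNF}}
\newcommand{\dDNNF}{\mathtt{d\text{-}DNNF}}
\newcommand{\decDNNF}{\mathtt{dec\text{-}DNNF}}
\newcommand{\CNF}{\mathtt{CNF}}
\newcommand{\mods}{\mathtt{mods}}
\newcommand{\ips}{\mathtt{ips}}
\newcommand{\pips}{\mathtt{pips}}
\newcommand{\sips}{\mathtt{sips}}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\prd}{\mathtt{prod}}

\title{Compiling the Dual-Rail Encoding Can Cost Almost $3^n$}
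\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual-rail encoding of a boolean classifier is the function whose models are the implicants of the classifier. Ledaguenel, Capelli and Lagniez showed that many hard explanation queries become easy once this encoding is compiled into a suitable decomposable circuit ($\DNNF$). On $n$ features, compilation is always possible in size $O(3^n)$, by tabulating all terms. We prove, with no complexity assumption, that the table is essentially optimal, even for classifiers that are already compiled. There are classifiers with polynomial-size Ordered Binary Decision Diagrams whose dual-rail encoding requires $\DNNF$ size $3^{n-O(\log^2 n)}$. If the polynomial-size diagram may be nondeterministic, the bound becomes $3^n/n^{O(1)}$, which determines the worst case up to a polynomial factor. Both bounds persist if the circuit is allowed to drop implicants that are not prime. The classifiers are obtained by the probabilistic method. We also show that $3$ is the optimal base for dual-rail compilation of a CNF in terms of its primal treewidth, and that one circuit for all positive decisions can require size $2^n/n^{O(1)}$ when each of them has a polynomial-size circuit of its own.
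\end{abstract}

\section{Introduction}
An abductive explanation of a positive decision of a boolean classifier $f$ is a part of the input instance that forces the decision, that is, an implicant of $f$. Compiling $f$ is not enough to reason about these explanations: finding a shortest one, or counting them, is hard even when $f$ is given as an Ordered Binary Decision Diagram ($\OBDD$) \cite{LCL}. Ledaguenel, Capelli and Lagniez \cite{LCL} therefore propose to compile the dual-rail encoding $f^{\pm}$, whose models are the implicants of $f$. A single $\dDNNF$ for $f^{\pm}$ then answers these queries for all positive decisions. They bound the price of this approach in terms of treewidth, and observe a moderate overhead on most of their benchmarks.

We ask how high the price can be. A classifier on $n$ features has $3^n$ candidate implicants, so $f^{\pm}$ always has a representation of size $O(3^n)$. There are good reasons to expect a much better bound. The function $f^{\pm}$ is determined by the $2^n$ bits of the truth table of $f$. The explanations of any one decision fit in size $O(2^n)$. Unrestricted boolean circuits compute $f^{\pm}$ in size $O(2^n/n)$ \cite{Jukna21}. One could hope for further savings when $f$ itself has a small $\OBDD$.

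We show that no compiler whose target is a subset of $\DNNF$ can lower the base $3$. Some classifiers with polynomial-size $\OBDD$s require size $3^{n-O(\log^2 n)}$, and some classifiers with polynomial-size nondeterministic $\OBDD$s ($\nOBDD$) require size $3^n/n^{O(1)}$. The same tools give the optimal base in the treewidth bound, and the largest possible gap, up to a polynomial factor, between compiling one decision and compiling all of them. Table~\ref{tab:results} lists these results. They are unconditional. The hard classifiers are shown to exist by the probabilistic method, and we do not give explicit ones.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Classifiers on $n$ variables} & \textbf{Lower bound} & \textbf{Upper bound} & \\
\midrule
Polynomial-size $\OBDD$ & $3^{n-O(\log^2 n)}$ & $O(3^n)$ & Theorem~\ref{th:obdd}\\
Polynomial-size $\nOBDD$, or arbitrary & $3^n/n^{O(1)}$ & $O(3^n)$ & Theorem~\ref{th:poly}\\
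$\CNF$ of size $2^{O(\sqrt n)}$ & $3^{n-O(\sqrt n\log n)}$ & $O(3^n)$ & Theorem~\ref{th:width}\\
Polynomial-size $\DNNF$ per positive decision & $2^n/n^{O(1)}$ & $2^n n^{O(1)}$ & Theorem~\ref{th:gap}\\
\bottomrule
\end{tabular}
\caption{Worst-case $\DNNF$ size of the dual-rail encoding.}
\label{tab:results}
\end{table}

\paragraph{Outline.} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:rect} gives a lower bound criterion based on shortest implicants. We apply it to $\OBDD$ classifiers in Section~\ref{sec:obdd}, and reach a polynomial factor with a second construction in Section~\ref{sec:poly}. Section~\ref{sec:further} deals with width parameters and single decisions. Section~\ref{sec:conclusion} lists open questions.

\section{Related works}\label{sec:related}
The hardness results of \cite{LCL} concern running time, and that paper states no lower bound on the size of a compiled $f^{\pm}$. A bound of $2^{\Omega(n)}$ can be derived from it. Its reduction from vertex cover, adapted from \cite{CM22}, turns the vertex covers of a graph into the explanations of one decision of a small $\OBDD$, and the vertex covers of an expander require $\DNNF$ size $2^{\Omega(n)}$ \cite{BCMS}. Blow-ups of order $2^{\Omega(n)}$ are also known for other transformations, most recently for the negation of a $\dDNNF$ \cite{Neg}. Neither an argument through a single decision nor a count of the $2^{2^n}$ classifiers can give more than $O(2^n)$. We know of no earlier $\DNNF$ lower bound for $f^{\pm}$ beyond this order, even for arbitrary $f$.

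The base $3$ is known in other settings. Chandra and Markowsky \cite{CM78} gave a function with $\Omega(3^n/n)$ prime implicants. Benson et al.\ \cite{Benson} deduce a lower bound of that order for decision trees computing its hazard-free extension, a three-valued relative of $f^{\pm}$. This does not carry over to models that share subcomputations: the dual-rail encoding of this function has an $\OBDD$ of size $O(n^3)$ (Example~\ref{ex:cm}). Komarath and Saurabh \cite{KS} use the same function to show that detecting hazards takes time essentially $3^n$ under the Strong Exponential Time Hypothesis. In the other direction, Jukna \cite{Jukna21} proved that every function has a hazard-free circuit of size $O(2^n/n)$, which yields a circuit of that size for $f^{\pm}$. Our bounds are thus a consequence of decomposability. The explanations of a single decision correspond to the hazard derivative of Ikenmeyer et al.\ \cite{IKL}, and the gap between a function and its derivatives is studied for formulas in \cite{AS}.

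Our lower bound criterion comes from the method of Gashkov and Sergeev \cite{GS} for monotone arithmetic circuits, which applies to sets of monomials that contain no large sumset. Keeping only the monomials of lowest degree is an idea of Jerrum and Snir \cite{JS}; see \cite{Jukna15} for a survey. In \cite{GS} the set of monomials can be chosen freely. Here it has to be the set of shortest implicants of a function, and the main work is to build such a function. The tests of Section~\ref{sec:obdd} are slice functions in the sense of Berkowitz \cite{Berk}, taken in several polarities. In Section~\ref{sec:poly} we need a local form of the criterion, which tolerates some large sumsets.

\section{Preliminaries}\label{sec:prelim}
We write $[i]=\{1,\dots,i\}$, $\log$ for the binary logarithm and $\triangle$ for symmetric difference. Throughout, $n$ is assumed large enough.

\paragraph{Terms and instances.} A \textbf{term} on $\X=\{X_1,\dots,X_n\}$ is a set of literals containing no opposite pair $x_i,\overline{x_i}$. Its size is its number of literals, and $t_+$ and $t_-$ denote its positive and its negative literals. An \textbf{instance} $\x$ is a term of size $n$, also seen as a vector of $\mathbb{F}_2^n$. A term is an \textbf{implicant} of $f$ if $f$ accepts every instance containing it. We write $\ips(f)$ for the set of implicants, $\pips(f)$ for the prime (subset-minimal) ones, and $\sips(f)\subseteq\pips(f)$ for those of minimum size.

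\paragraph{Knowledge compilation.} A $\DNNF$ \cite{Dar,DM} is a circuit with binary $\land$-nodes and $\lor$-nodes, whose leaves are constants, variables or negated variables, and in which no variable occurs below both children of a $\land$-node. Its size $|\varphi|$ is its number of edges. The languages $\dDNNF$ and $\decDNNF$ and their structured versions are subsets of $\DNNF$. An $\nOBDD$ is an $\OBDD$ that may also contain $\lor$-nodes. Both kinds of diagram translate into $\DNNF$ with linear overhead.

\paragraph{Dual-rail encoding.} The set $\X^{\pm}$ has one variable for each literal on $\X$, namely $X_i^+$ for $x_i$ and $X_i^-$ for $\overline{x_i}$. We identify an assignment of $\X^{\pm}$ with the set of literals whose variable is set to $1$. The \textbf{dual-rail encoding} of $f$ is then the function $f^{\pm}$ on $\X^{\pm}$ with $\mods(f^{\pm})=\ips(f)$. Reading the pairs $X_i^+,X_i^-$ in turn, and rejecting as soon as both are $1$, gives an $\OBDD$ of size $O(3^n)$ for $f^{\pm}$. Our lower bounds apply to a wider class of circuits.

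\begin{definition}
A $\DNNF$ $\varphi$ on $\X^{\pm}$ \textbf{explains} $f$ if $\pips(f)\subseteq\mods(\varphi)\subseteq\ips(f)$. We write $\cost(f)$ for the minimum size of a $\DNNF$ that explains $f$.
\end{definition}

In particular, every $\DNNF$ for $f^{\pm}$ has size at least $\cost(f)$. Existentially quantified auxiliary variables do not help, since they can be removed from a $\DNNF$ without increasing its size \cite{Dar}.

\begin{example}\label{ex:cm}
Let $n=3d$, and let $g_0$ accept the instances with at least $d$ ones and at least $d$ zeros \cite{CM78}. Completing a term with zeros only, or with ones only, shows that $t$ is an implicant iff $|t_+|\ge d$ and $|t_-|\ge d$. Two counters give an $\OBDD$ of size $O(n^3)$ for $g_0^{\pm}$. The shortest implicants are the terms with $|t_+|=|t_-|=d$, which we call \textbf{central}. Their number is the largest trinomial coefficient, hence at least $3^n/(n+1)^2$.
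\end{example}

\paragraph{Conjunctions of tests.} Our hard functions are first built as conjunctions $g=g_1\land\dots\land g_M$ of simple functions, called \textbf{tests}. A standard use of address variables then gives a classifier with a small diagram. Let $\Y$ be a set of fresh variables and $\y\mapsto i(\y)$ a surjection from the instances on $\Y$ onto $[M]$. The \textbf{addressed form} of $g$ is $f(\y,\x)=g_{i(\y)}(\x)$.

\begin{lemma}\label{lem:address}
We have $\cost(f)\ge\cost(g)$. If every test has an $\OBDD$ (resp.\ $\nOBDD$) of size at most $s$ in the order $X_1,\dots,X_n$, then $f$ has one of size $O(2^{|\Y|}+Ms)$.
\end{lemma}

\begin{proof}
A term on $\X$ is an implicant of $f$ iff it is an implicant of every test, that is, of $g$. The same equivalence follows for prime implicants. Setting $\Y^{\pm}$ to $0$ in a $\DNNF$ that explains $f$ therefore gives one that explains $g$. The diagram for $f$ is a complete decision tree on $\Y$ whose leaves point to the diagrams of the tests.
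\end{proof}

\begin{remark}\label{rem:pad}
We will always have $M\le n^7$. To get a classifier on exactly $N$ variables, choose $|\Y|$ between $7\log N$ and $7\log N+3$ so that $n=N-|\Y|$ is a multiple of $3$. Then $2^{|\Y|}$ and $3^{|\Y|}$ are polynomial in $N$. Restating our bounds in terms of $N$ thus costs only a polynomial factor.
\end{remark}

\paragraph{Random affine maps.} A random affine map $h:\mathbb{F}_2^m\to\mathbb{F}_2^{\ell}$ is given by $h(z)=Hz+c$, with $H$ and $c$ uniform and independent. Its values at two distinct points are uniform and independent. For $U\subseteq\mathbb{F}_2^m$ and $\mu=|U|2^{-\ell}$, the Bonferroni inequalities give
\begin{equation}\label{eq:hash}
\mu-\mu^2/2\;\le\;\Pr[\,h\text{ has a zero in }U\,]\;\le\;\mu .
\end{equation}

\section{Rectangles of shortest implicants}\label{sec:rect}
A $\DNNF$ saves space by building a family of terms once and combining it with many others. In this section we make this precise for the shortest implicants of a consistent function $g$.

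\begin{definition}
A \textbf{rectangle} of $g$ is a pair $(A,B)$ of non-empty sets of terms, called its sides, such that $a\cap b=\emptyset$ and $a\cup b\in\sips(g)$ for all $a\in A$ and $b\in B$.
\end{definition}

\begin{example}[Example~\ref{ex:cm} continued]
Let $d$ be even and split $\X$ into two halves. The central terms on the first half and those on the second half form a rectangle of $g_0$ with two exponentially large sides.
\end{example}

A set of terms is \textbf{uniform} if its terms all have the same size. The sides of a rectangle are uniform.

\begin{definition}
Let $K\ge1$. A \textbf{$K$-marking} selects, in every uniform set $A$, at most $K$ terms, said to be \textbf{marked in $A$}. A term $m\in\sips(g)$ is \textbf{isolated} if, for every rectangle $(A,B)$ of $g$ and all $a\in A$, $b\in B$ with $m=a\cup b$, either $a$ is marked in $A$ or $b$ is marked in $B$.
\end{definition}

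\begin{lemma}\label{lem:gate}
For every $K$-marking, a $\DNNF$ $\varphi$ with $\mods(\varphi)\subseteq\ips(g)$ accepts at most $3K^3(|\varphi|+1)$ isolated terms.
\end{lemma}

\begin{proof}
For a node $v$, let $V_v$ be the set of literals on $\X$ whose variable in $\X^{\pm}$ occurs below $v$. We define a family $\prd(v)$ of subsets of $V_v$. It is $\{\{l\}\}$ if $v$ is a leaf labeled with the variable of the literal $l$. It is $\{\emptyset\}$ for a negated variable or $\top$, and $\emptyset$ for $\bot$. For internal nodes,
\[
\prd(u\lor u')=\prd(u)\cup\prd(u'),\qquad
\prd(u\land u')=\{a\cup a' \mid a\in\prd(u),\ a'\in\prd(u')\}.
\]
By induction, every model of $v$ contains a member of $\prd(v)$. Also by induction, using decomposability, every member of $\prd(v)$ is a model of $v$. Let $A_v$ be the set of members of $\prd(v)$ of minimum size, and let
\[
B_v=\{b \mid b\cap V_v=\emptyset\text{ and }a\cup b\in\sips(g)\text{ for all }a\in A_v\}.
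\]
Say that $m$ \emph{passes through} $v$ if $m=a\cup b$ with $a\in A_v$ and $b\in B_v$. In this case $(A_v,B_v)$ is a rectangle, and the decomposition is unique because $a=m\cap V_v$. Let $m\in\sips(g)$ be accepted by $\varphi$. We make three observations.
\begin{enumerate}
\item The term $m$ passes through the root $o$. Indeed, all members of $\prd(o)$ are implicants and $m$ contains one of them. Hence $m\in A_o\subseteq\sips(g)$ and $\emptyset\in B_o$.
\item If $m=a\cup b$ passes through a $\lor$-node $v$, it passes through a child with the same decomposition. Indeed, $a\in\prd(u)$ for some child $u$. Then $a\in A_u\subseteq A_v$, and so $b\in B_u$.
\item If $m=a\cup b$ passes through $v=u\land u'$, it passes through both children. Indeed, $V_u$ and $V_{u'}$ are disjoint, so $A_v=\{a_1\cup a_2\mid a_1\in A_u,\ a_2\in A_{u'}\}$. Writing $a=a_1\cup a_2$, we get $b\cup a_2\in B_u$ and $b\cup a_1\in B_{u'}$.
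\end{enumerate}
Assume now that $m$ is also isolated. Call $v$ \emph{active} if $m$ passes through $v$ and $m\cap V_v$ is not marked in $A_v$. If the root is not active, then $m$ is one of the at most $K$ terms marked in $A_o$.

Otherwise there is an active node $v$ with no active child. Write $m=a\cup b$ at $v$. Since $m$ is isolated, $b$ is marked in $B_v$, which leaves at most $K$ choices for $b$. If $v$ is a leaf, there is one choice for $a$. If $v$ is a $\lor$-node, then $a$ is marked in $A_u$ for a child $u$, which leaves at most $2K$ choices. If $v=u\land u'$, then $a$ is the union of a term marked in $A_u$ and a term marked in $A_{u'}$, which leaves at most $K^2$ choices. Each node thus accounts for at most $2K^3$ terms $m$. There are at most $|\varphi|+1$ nodes, so the total is at most $K+2K^3(|\varphi|+1)$.
\end{proof}

The simplest marking gives the analogue of the criterion of Gashkov and Sergeev.

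\begin{corollary}\label{cor:thin}
If every rectangle of $g$ has a side with at most $K$ terms, then $\cost(g)+1\ge|\sips(g)|/(3K^3)$.
\end{corollary}

\begin{proof}
Mark all terms of a set with at most $K$ terms, and none of a larger set. Every shortest implicant is then isolated.
\end{proof}

\section{Lower bound for $\OBDD$ classifiers}\label{sec:obdd}

\paragraph{Probing a term.} We would like to destroy large rectangles by discarding shortest implicants at random. However, we can only choose which instances are rejected, and rejecting an instance discards all its sub-terms at once. What we can do is test a term through its \textbf{trace} $t\cap\sigma$ on a fixed term $\sigma$, called a \textbf{probe}, provided the size of this trace is known in advance.

\begin{lemma}\label{lem:probe}
Let $\Sigma$ be a non-empty set of probes, with an integer $c_\sigma$ for each $\sigma\in\Sigma$. Call a term $t$ \textbf{tight} if $|t\cap\sigma|=c_\sigma$ for all $\sigma\in\Sigma$, and let $C$ be a non-empty set of tight terms. Let $T$ be the least power of two with $T\ge12n|\Sigma|$. There is a conjunction $g$ of $3nT|\Sigma|$ tests such that:
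\begin{enumerate}
\item[(a)] each test depends only on the variables of one probe, and has an $\OBDD$ of size $O(n^2T^2)$ in every order;
\item[(b)] every implicant $t$ of $g$ satisfies $|t\cap\sigma|\ge c_\sigma$ for all $\sigma\in\Sigma$;
\item[(c)] at least half of the terms of $C$ are implicants of $g$;
\item[(d)] if $A$ and $B$ are sets of terms such that, for all $a\in A$ and $b\in B$, $a\cap b=\emptyset$ and $a\cup b$ is a tight implicant of $g$, then on every probe one of $A$, $B$ has fewer than $T$ distinct traces.
\end{enumerate}
\end{lemma}

\begin{proof}
For each probe $\sigma$, draw $3nT$ independent random affine maps $h:\mathbb{F}_2^{\sigma}\to\mathbb{F}_2^{2\log T}$, where subsets of $\sigma$ are seen as vectors. The test associated with $h$ rejects $\x$ iff
\begin{equation}\label{eq:test}
|\x\cap\sigma|<c_\sigma\qquad\text{or}\qquad\big(\,|\x\cap\sigma|=c_\sigma\text{ and }h(\x\cap\sigma)=0\,\big).
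\end{equation}
An $\OBDD$ evaluates it by storing the current size of the trace and the current value of $h$. This proves (a).

The accepted traces are closed under taking supersets within $\sigma$. Moreover, every term $t$ extends to an instance with the same trace: give each unassigned variable of $\sigma$ the value opposite to $\sigma$. Hence $t$ fails to be an implicant of the test iff \eqref{eq:test} holds with $t$ in place of $\x$. This proves (b).

A tight term fails each test with probability $T^{-2}$, so it fails some test with probability at most $3n|\Sigma|/T\le1/4$. By Markov's inequality, (c) is violated with probability at most $1/2$.

Suppose (d) is violated on $\sigma$. Then there are distinct $a_1,\dots,a_T\subseteq\sigma$ and distinct $b_1,\dots,b_T\subseteq\sigma$, with $a_i\cap b_k=\emptyset$ for all $i,k$, such that no map drawn for $\sigma$ has a zero among the sets $a_i\cup b_k$. These $T^2$ sets are distinct. For a fixed choice of the $a_i$ and $b_k$, inequality \eqref{eq:hash} with $\mu=1$ bounds the probability of this event by $2^{-3nT}$. There are at most $2^{2nT}$ choices per probe. So (d) is violated with probability at most $|\Sigma|2^{-nT}<1/2$, and some outcome satisfies both (c) and (d).
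\end{proof}

\paragraph{Separating the literals.} A probe sees at most half of the literals, so the two sides of a rectangle could avoid (d) by varying on different probes. For instance, one side could vary only in its positive literals and the other only in its negative literals. Logarithmically many probes are enough to prevent this.

\begin{theorem}\label{th:obdd}
For every large enough $n$, there is a classifier $f$ on $n$ variables with an $\OBDD$ of size $n^{O(1)}$ such that $\cost(f)\ge3^{n-O(\log^2n)}$.
\end{theorem}

\begin{proof}
Let $L=\lceil\log n\rceil$ and $\sigma_0=\{x_1,\dots,x_n\}$. For $k\in[L]$, let $\sigma_k$ contain $x_i$ if the $k$-th bit of $i-1$ is $1$, and $\overline{x_i}$ otherwise. Let $\overline{\sigma_k}$ be the opposite instance, so that $\sigma_k$ and $\overline{\sigma_k}$ partition the literals. Any two distinct literals are separated by one of these partitions. If their signs differ, take $k=0$. Otherwise take a bit on which their indices differ.

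Let $\Sigma=\{\sigma_k,\overline{\sigma_k}\mid 0\le k\le L\}$. Choose the integers $c_\sigma$ so that the set $C$ of all tight terms is as large as possible. Then $|C|\ge3^n/(n+1)^{2L+2}$. Let $g$ and $T=O(n\log n)$ be given by Lemma~\ref{lem:probe}.

Tight terms have a common size $D$, equal to $c_{\sigma_k}+c_{\overline{\sigma_k}}$ for every $k$. By (b), every implicant has size at least $D$, with equality iff it is tight. By (c), $\sips(g)$ is therefore the set of tight implicants, and $|\sips(g)|\ge|C|/2$.

Let $(A,B)$ be a rectangle with $|B|\ge T^2$. For each $k$, a term is determined by its traces on $\sigma_k$ and $\overline{\sigma_k}$. So $B$ has at least $T$ traces on one of these two probes, say $\tau_k$. By (d), $A$ has fewer than $T$ traces on each of $\tau_0,\dots,\tau_L$. By the separation property, at most one literal lies outside $\tau_0\cup\dots\cup\tau_L$. Hence $|A|\le2T^{L+1}$.

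Corollary~\ref{cor:thin} now applies with $K=2T^{L+1}\ge T^2$, and gives
\[
\cost(g)+1\;\ge\;\frac{3^n}{48\,(n+1)^{2L+2}\,T^{3L+3}}\;=\;3^{n-O(\log^2n)} .
\]
There are $O(n^2\log^2n)$ tests, each with a polynomial-size $\OBDD$. We conclude by Lemma~\ref{lem:address} and Remark~\ref{rem:pad}.
\end{proof}

\section{Closing the gap up to a polynomial factor}\label{sec:poly}
Each probe of the previous section costs a polynomial factor, and there are $\Theta(\log n)$ of them. We now fix only two quantities, the numbers of positive and of negative literals, and use tests that look at many extensions of a term at once. We will not rule out all large rectangles. We will show instead that a polynomial fraction of the central terms are isolated for a suitable marking.

Let $n=3d$. Put $r_0=2^{10}$ and $r_{k+1}=r_k^2$, and let $\kappa$ be least with $r_\kappa^4\ge n$. The numbers $r_0,\dots,r_\kappa$ are the \textbf{scales}. For $n>r_0^4$ we have $r_\kappa^2=r_{\kappa-1}^4<n$. Thus every scale is less than $\sqrt n$, and
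\begin{equation}\label{eq:scales}
\prod_{k\le\kappa}r_k\le r_\kappa^2<n,\qquad\qquad\sum_{k\le\kappa}\frac1{r_k}\le\frac1{512}.
\end{equation}

\paragraph{Crowded terms.} The \textbf{distance} between two terms $s,t$ of the same size is $|s\setminus t|=|s\triangle t|/2$. It is a metric. Listing the removed and the added literals shows that, for an integer $R\ge1$, the number of terms within distance $R$ of a given term is at most
\begin{equation}\label{eq:ball}
(2n+1)^{2R}\le n^{3R}.
\end{equation}
Let $Q=n^{3r_0^2}$, which is polynomial in $n$.

\begin{definition}
Let $A$ be a uniform set and $r$ a scale. A term $a\in A$ is \textbf{crowded in $A$ at scale $r$} if the set of terms of $A$ within distance $r^4$ of $a$ has more than $Q$ elements, and contains $r^6$ terms at pairwise distance more than $r^2/2$. We mark in $A$ the terms that are crowded at no scale.
\end{definition}

\begin{lemma}\label{lem:marking}
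This is a $Qn^6$-marking.
\end{lemma}

\begin{proof}
We show by induction on $k\le\kappa+1$ that a set $S$ of terms marked in $A$, of diameter at most $r_k^2$, has at most $Q\prod_{i<k}r_i^6$ elements. For $k=0$ this is \eqref{eq:ball}.

Let $k\le\kappa$ and let $S$ have diameter at most $r_{k+1}^2=r_k^4$. We may assume $|S|>Q$. Any $a\in S$ is within distance $r_k^4$ of all of $S$, and is not crowded at scale $r_k$. So a maximal subset of $S$ with pairwise distances more than $r_k^2/2$ has fewer than $r_k^6$ elements. The balls of radius $r_k^2/2$ around these elements cover $S$, and each has diameter at most $r_k^2$. Applying the induction hypothesis to their intersections with $S$ completes the step.

Finally, $A$ has diameter at most $n\le r_{\kappa+1}^2$. By \eqref{eq:scales}, it has at most $Qn^6$ marked terms.
\end{proof}

\paragraph{Biased extensions.} Fix a scale $r$ and a sign $\epsilon\in\{+,-\}$, and let $j_r=\lfloor d/r\rfloor$. Since $d\ge r$, we have $1/(2r)\le j_r/d\le1/r$. For a central term $t$, let $E_{r,\epsilon}(t)$ be the set of instances that contain $t$ and have exactly $d+j_r$ literals of sign $\epsilon$. It has $w_r=\binom{d}{j_r}$ elements. Two central terms $s,t$ are \textbf{$(r,\epsilon)$-separated} if
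\[
|s_\epsilon\setminus t_\epsilon|\ge13\qquad\text{or}\qquad|s\setminus t|>r^2/2 .
\]
The bias $1/r$ is chosen so that either condition makes the two sets of extensions almost disjoint.

\begin{lemma}\label{lem:overlap}
If $s$ and $t$ are $(r,\epsilon)$-separated, then $|E_{r,\epsilon}(s)\cap E_{r,\epsilon}(t)|\le r^{-13}w_r$.
\end{lemma}

\begin{proof}
If $s\cup t$ contains opposite literals, the intersection is empty. Otherwise the literals of $s\setminus t$ are on variables left free by $t$. Say that $u$ of them have sign $\epsilon$ and $v$ have the other sign. A uniform element of $E_{r,\epsilon}(t)$ gives sign $\epsilon$ to a uniform $j_r$-subset of the $d$ free variables. It contains $s$ only if this subset includes $u$ given variables and avoids $v$ others. These two events have probability at most $(j_r/d)^u\le r^{-u}$ and $(1-j_r/d)^v\le e^{-v/(2r)}$ respectively. If $u\ge13$ we are done. Otherwise $v\ge r^2/2-12\ge r^2/4$, and $e^{-r/8}\le r^{-13}$ because $r\ge2^{10}$.
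\end{proof}

\paragraph{The tests.} Let $\ell_r$ be the least integer with $q_r:=w_r2^{-\ell_r}\le r^{-13}$. Then $q_r>r^{-13}/2$ and $\ell_r=O(n)$. For each scale $r$ and each sign $\epsilon$, draw $M_r=\lceil r^{12}\ln n\rceil$ independent random affine maps $h:\mathbb{F}_2^n\to\mathbb{F}_2^{\ell_r}$. The test associated with $h$ rejects $\x$ iff
\[
|\x_\epsilon|=d+j_r\qquad\text{and}\qquad h(\x)=0 .
\]
A central term $t$ is an implicant of this test iff $h$ has no zero in $E_{r,\epsilon}(t)$. Let $g$ be the conjunction of all these tests and of the function $g_0$ of Example~\ref{ex:cm}.

\begin{definition}
An \textbf{$(r,\epsilon)$-grid} around a central term $m$ consists of two sequences $(s_i)_{i\in[r^6]}$ and $(t_k)_{k\in[r^6]}$ of central terms within distance $r^4$ of $m$, such that the $r^{12}$ \textbf{cells} $s_i\triangle t_k\triangle m$ are central terms and are pairwise $(r,\epsilon)$-separated. The term $m$ is \textbf{safe} if it is an implicant of $g$ and every grid around $m$, for every scale and sign, has a cell that is not an implicant of $g$.
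\end{definition}

\begin{lemma}\label{lem:safe}
For some choice of the maps, at least $3^n/(2n(n+1)^2)$ central terms are safe.
\end{lemma}

\begin{proof}
Fix a central term $m$. It is an implicant of $g_0$, and by \eqref{eq:hash} it fails a given test of scale $r$ with probability at most $q_r\le r^{-13}$. Using $1-z\ge e^{-2z}$ for $0\le z\le1/2$, then $M_r\le2r^{12}\ln n$ and \eqref{eq:scales}, we get
\[
\Pr[m\in\ips(g)]\;\ge\;\prod_r(1-r^{-13})^{2M_r}\;\ge\;\exp\Big(-8\ln n\sum_r\frac1r\Big)\;\ge\;\frac1n .
\]
Now fix an $(r,\epsilon)$-grid around $m$, and let $U$ be the union of the sets $E_{r,\epsilon}(c)$ over its cells $c$. By Lemma~\ref{lem:overlap},
\[
r^{12}w_r\;\ge\;|U|\;\ge\;r^{12}w_r-\frac{r^{24}}{2}\,r^{-13}w_r\;=\;\Big(1-\frac1{2r}\Big)r^{12}w_r .
\]
Hence $\mu=|U|2^{-\ell_r}$ satisfies $(1-\frac1{2r})\frac1{2r}\le\mu\le\frac1r$. By \eqref{eq:hash}, each map drawn for $(r,\epsilon)$ has a zero in $U$ with probability at least $\mu(1-\mu/2)\ge1/(4r)$. All cells are therefore implicants of $g$ with probability at most $e^{-M_r/(4r)}\le n^{-r^{11}/4}$.

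By \eqref{eq:ball}, there are at most $(n^{3r^4})^{2r^6}=n^{6r^{10}}$ such grids around $m$. We have $r^{11}/4-6r^{10}\ge4$, and there are at most $n$ pairs $(r,\epsilon)$. So the probability that all cells of some grid around $m$ are implicants is at most $n^{-3}$. Thus $m$ is safe with probability at least $1/n-n^{-3}\ge1/(2n)$. The lemma follows by linearity of expectation, as there are at least $3^n/(n+1)^2$ central terms.
\end{proof}

Fix such a choice. Since $g$ implies $g_0$ and has a central implicant, $\sips(g)$ is the set of its central implicants.

\begin{lemma}\label{lem:isolated}
Every safe term is isolated.
\end{lemma}

\begin{proof}
Suppose that a safe term $m$ is not isolated. Then there is a rectangle $(A,B)$ with $m=a\cup b$, where $a$ is crowded in $A$ at some scale $r'$ and $b$ is crowded in $B$ at some scale $r$. By symmetry we may assume $r'\le r$.

Since $b$ is crowded, there are $b_1,\dots,b_{r^6}\in B$ within distance $r^4$ of $b$ and at pairwise distance more than $r^2/2$.

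Since $a$ is crowded, more than $Q\ge n^{100}$ terms of $A$ lie within distance $r'^4\le r^4$ of $a$. A term is determined by its positive and negative parts. So, for some sign $\epsilon$, these terms have at least $n^{50}$ distinct parts of sign $\epsilon$. These parts all have size $d-|b_\epsilon|$, and by \eqref{eq:ball} each is within distance $12$ of at most $n^{36}$ of them. As $n^{14}\ge r^6$, a greedy choice gives $a_1,\dots,a_{r^6}\in A$ within distance $r^4$ of $a$ whose parts of sign $\epsilon$ are at pairwise distance at least $13$.

Put $s_i=a_i\cup b$ and $t_k=a\cup b_k$. These are central terms within distance $r^4$ of $m$. Every term of $A$ is disjoint from every term of $B$, so $s_i\triangle t_k\triangle m=a_i\cup b_k$, which is a central implicant of $g$. For the same reason,
\[
(a_i\cup b_k)\setminus(a_{i'}\cup b_{k'})=(a_i\setminus a_{i'})\cup(b_k\setminus b_{k'}) .
\]
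This set has at least $13$ literals of sign $\epsilon$ if $i\ne i'$, and more than $r^2/2$ literals if $k\ne k'$. We have found an $(r,\epsilon)$-grid around $m$ whose cells are all implicants, which contradicts the safety of $m$.
\end{proof}

\begin{theorem}\label{th:poly}
For every large enough $n$, there is a classifier $f$ on $n$ variables with an $\nOBDD$, and hence a $\DNNF$, of size $n^{O(1)}$ such that $\cost(f)\ge3^n/n^{O(1)}$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:gate}, \ref{lem:marking}, \ref{lem:safe} and \ref{lem:isolated} give
\[
\cost(g)+1\;\ge\;\frac{3^n}{6n(n+1)^2\,(Qn^6)^3}\;=\;\frac{3^n}{n^{O(1)}} .
\]
The number of tests is $1+2\sum_rM_r=O(n^6\log n)$. The test $g_0$ has an $\OBDD$ of size $O(n^2)$. Every other test is the disjunction of the condition $|\x_\epsilon|\ne d+j_r$ and of $\ell_r=O(n)$ parity conditions, one for each coordinate of $h$. It therefore has an $\nOBDD$ of size $O(n^2)$ in every order. We conclude by Lemma~\ref{lem:address} and Remark~\ref{rem:pad}.
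\end{proof}

\begin{remark}
The exponent of the polynomial loss is very large, and we have not tried to optimize it.
\end{remark}

\section{Width parameters and single decisions}\label{sec:further}

\paragraph{Width parameters.} It is shown in \cite{LCL} that the dual-rail encoding of a $\CNF$ of width $w$ has width at most $2w+1$, for primal and incidence treewidth and pathwidth. For primal treewidth, standard compilation \cite{Dar} then gives size $O(4^wn)$. The base drops to $3$ if each pair $X_i^+,X_i^-$ is treated as one ternary variable in the usual dynamic program. We show that it cannot drop further.

\begin{theorem}\label{th:width}
If a $\CNF$ $\Gamma$ on $n$ variables has primal treewidth $w$, then $\Gamma^{\pm}$ has a $\decDNNF$ of size $O(3^wn)$. Conversely, for every large enough $n$ there is a $\CNF$ $\Gamma$ on $n$ variables, of size $2^{O(\sqrt n)}$, with $\cost(\Gamma)\ge3^{n-O(\sqrt n\log n)}$. Hence no upper bound $c^w(n+|\Gamma|)^{O(1)}$ with $1\le c<3$ holds for any of the four width measures.
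\end{theorem}

\begin{proof}
Remove tautological clauses, so that a term is an implicant iff it meets every clause. Take a rooted tree decomposition of width $w$ with at most $n$ bags. For each bag and each term on the variables it shares with its parent, we build a circuit. It reads the pairs $X_i^+,X_i^-$ for the other variables of the bag. It rejects if both variables of a pair are $1$, or if the resulting term misses a clause whose variables lie in the bag. Otherwise it continues with the conjunction of the corresponding circuits of the child bags. Each variable is read only in its topmost bag, so the conjunctions are decomposable. A bag with $p$ children contributes $O(3^{w+1}(p+1))$ edges, for a total of $O(3^wn)$.

For the lower bound, let $s=\lceil\sqrt n\,\rceil$ and split $\X$ into at most $s$ blocks of at most $s$ variables. A \emph{signed block} is the set of all positive literals, or of all negative literals, of a block. The probes are the signed blocks and the unions of two signed blocks from different blocks. Fixing the sizes of the traces on the signed blocks fixes them on all probes. We can thus choose the $c_\sigma$ so that the set $C$ of tight terms has at least $3^n/(n+1)^{2s}$ elements. Let $g$ and $T=O(n^2)$ be given by Lemma~\ref{lem:probe}. The signed blocks partition the literals, so by (b) and (c), $\sips(g)$ is the set of tight implicants and has at least $|C|/2$ elements.

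Let $K=3^sT^{2s}$. A set of more than $K$ terms has at least $T$ traces on each of two signed blocks from different blocks. Otherwise it would have fewer than $T$ traces on every signed block outside some block, and so at most $K$ terms. If both sides of a rectangle had more than $K$ terms, we could pick such a signed block for each side, from different blocks. Both sides would have at least $T$ traces on their union, contradicting (d). Corollary~\ref{cor:thin} gives $\cost(g)\ge3^{n-O(\sqrt n\log n)}$.

By (a), each of the polynomially many tests depends on at most $2s$ variables. So $g$ has a $\CNF$ of size $2^{O(\sqrt n)}$. The last claim follows because all four widths of a $\CNF$ on $n$ variables are at most $n$.
\end{proof}

\paragraph{Single decisions.} For a model $\x$ of $f$, let $f^{\x}$ be the function on $n$ selector variables that accepts the subsets of $\x$ that are implicants of $f$. Queries about the decision on $\x$ are answered in \cite{LCL} by conditioning $f^{\pm}$ to obtain $f^{\x}$. One could instead compile $f^{\x}$ once $\x$ is known. The next result determines how much this can save.

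\begin{theorem}\label{th:gap}
If $f^{\x}$ has a $\DNNF$ of size at most $s$ for every model $\x$ of $f$, then $f^{\pm}$ has a $\DNNF$ of size at most $2^n(s+O(n))$. Conversely, for every large enough $n$ there is a classifier $f$ on $n$ variables such that $f$ and all the $f^{\x}$ have $\OBDD$s of size $n^{O(1)}$, while $\cost(f)\ge2^n/n^{O(1)}$.
\end{theorem}

\begin{proof}
For each model $\x$, rename the selectors of $f^{\x}$ to the variables of $\X^{\pm}$ that stand for the literals of $\x$, and conjoin the negations of the other $n$ variables. The disjunction of these circuits is a $\DNNF$ for $f^{\pm}$ of the stated size.

For the converse, apply Lemma~\ref{lem:probe} with the single probe $\sigma=\{x_1,\dots,x_n\}$, with $c_\sigma=\lfloor n/2\rfloor$, and with $C$ the set of instances having $c_\sigma$ ones. Conjoin each test with the condition $|\x_+|=c_\sigma$, which keeps its $\OBDD$ polynomial, and let $g'$ be the conjunction of the new tests. The implicants of $g'$ are the instances of $C$ accepted by $g$. They are all shortest, and there are at least $2^n/(2n+2)$ of them. An instance is determined by its positive literals, so distinct terms in a side of a rectangle of $g'$ have distinct traces on $\sigma$. By (d), one side has fewer than $T=O(n)$ terms. Corollary~\ref{cor:thin} gives $\cost(g')=\Omega(2^n/n^4)$.

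Let $f$ be the addressed form of $g'$, as in Lemma~\ref{lem:address} and Remark~\ref{rem:pad}. It has a polynomial-size $\OBDD$ and $\cost(f)\ge\cost(g')$. All its models have exactly $c_\sigma$ ones on $\X$, so all its implicants assign every variable of $\X$. Each positive decision therefore has at most $2^{|\Y|}=n^{O(1)}$ abductive explanations, and a function with polynomially many models has a polynomial-size $\OBDD$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
In the worst case, compiling the dual-rail encoding into $\DNNF$ saves only a polynomial factor over a table of all $3^n$ terms, even for classifiers with polynomial-size nondeterministic $\OBDD$s. For polynomial-size deterministic $\OBDD$s, the worst-case saving is at most quasi-polynomial. The optimal base in terms of primal treewidth is $3$. Serving all positive decisions with one circuit can cost a factor $2^n/n^{O(1)}$ more than serving any one of them.

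We leave open whether the bound $3^n/n^{O(1)}$ can be reached by a classifier with a polynomial-size $\OBDD$ or $\dDNNF$. It would also be interesting to find explicit classifiers with these properties, and to determine the true exponent of the polynomial factor in Theorem~\ref{th:poly}.

\end{document}
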